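# Limits of Error Variance Estimation via Fixed Convex Penalties on the Natural Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The natural adaptive lasso estimates the error variance of a Gaussian linear model by a convex penalized likelihood whose weights come from an initial estimator. We study what can be achieved when the initial estimator is dropped and the penalty is any convex function of the natural parameters that does not depend on the response. The loss is the relative distance to the oracle variance estimator, truncated at one. If the noise level is only known to be at least one, we determine the best worst-case risk for every design and every symmetric star-shaped parameter set, up to constant factors and an additive $1/n$. We then consider $s$-sparse coefficients with $\ell_1$ norm at most $R$, noise levels in $[1,K]$ with $K\ge2$, and Gaussian-type designs with $p$ polynomially larger than $n$. Let $\lambda=\sqrt{(\log p)/n}$ and $\gamma=\lambda R$, with $s\lambda^2$ small and $R\ge s\lambda$. When $K^3\gamma$ is small, we construct a fixed convex penalty with risk $O(s\lambda^2)$, the rate reported for the natural adaptive lasso. When $K^3\gamma$ is large, the best risk has order $\min\{1,\gamma,K^2\gamma^2\}$, up to an additive $O(s\lambda^2)$.

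**Keywords:** high-dimensional linear model; variance estimation; natural parameterization; convex penalty; lower bound

**MSC:** 62J05; 62J07; 62C20

## 1. Introduction

Consider the model $y=X\beta^*+\varepsilon$, where $X\in\mathbb R^{n\times p}$ is fixed, $\varepsilon=\sigma\xi$ and $\xi\sim N(0,I_n)$. Write $\|u\|_n^2=\|u\|_2^2/n$. The benchmark for estimating $\sigma^2$ is the oracle estimator $\sigma^2_{\rm oracle}=\|\varepsilon\|_n^2$. In the natural parameters $\theta=\beta/\sigma^2$ and $\phi=1/\sigma^2$, penalized maximum likelihood solves

$$\min_{\theta\in\mathbb R^p,\ \phi>0}\ \Big\{\phi^{-1}\|\phi y-X\theta\|_n^2-\log\phi+2\Omega(\theta,\phi)\Big\}\tag{1}$$

and reports $\hat\sigma^2=1/\hat\phi$.

Wang, Kong and Wang [1] take $\Omega$ to be a weighted $\ell_1$ norm of $\theta$, with weights computed from an initial lasso fit. Under design and minimum-signal conditions, they bound the distance from this natural adaptive lasso estimator (NALE) to $\sigma^2_{\rm oracle}$ by $O(s(\log p)/n)$, where $s$ is the sparsity. The unweighted version has the bound $O(\|\beta^*\|_1\sqrt{(\log p)/n})$ [2]. The improvement uses two inputs. One is the initial estimator, which [1] identifies as a weakness of the method. The other is a tuning parameter proportional to $\sigma$, so that the noise level must be roughly known.

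We ask how far these two requirements can be relaxed by a better choice of $\Omega$. Call a penalty *fixed* if it does not depend on $y$. The following examples show the scope of this class.

**Example 1** (Natural and organic lasso)**.** *Positive multiples of $\|\theta\|_1$ and $\|\theta\|_1^2/\phi$ give the two estimators of [2].*

**Example 2** (Optimal values)**.** *If $\Omega(\theta,\phi)=\phi P(\theta/\phi)$ with $P$ convex, then $\hat\sigma^2=\inf_\beta\{\|y-X\beta\|_n^2+2P(\beta)\}$ whenever this value is positive. We call such penalties homogeneous. They include the optimal values of the elastic net, the group lasso and convex-constrained least squares.*

**Example 3** (Prior information)**.** *A fixed penalty may depend on $X$, on the sparsity, and on known bounds for $\beta^*$ and $\sigma$. It need not be homogeneous, symmetric or separable.*

For sparse models, the answer depends on $\gamma=R\sqrt{(\log p)/n}$ and on $K\geq 2$, where $\|\beta^*\|_1\le R$ and $1\le\sigma\le K$. Suppose that $p$ is polynomially larger than $n$, that the design satisfies the conditions of Section 6, and that $s(\log p)/n$ is small and at most $\gamma$. Up to an additive $O(s(\log p)/n)$, the best risk of a fixed convex penalty has the following order.

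| Range of $\gamma$ | $\gamma\ll K^{-3}$ | $K^{-3}\ll\gamma\le K^{-2}$ | $K^{-2}\ll\gamma\le1$ | $\gamma\gg1$ |
|---|---|---|---|---|
| Best risk | $0$ | $K^2\gamma^2$ | $\gamma$ | $1$ |

In the first range, the initial estimator can be removed at no cost in the rate of [1]. In the last two, no fixed convex penalty improves on the rate of the unweighted natural lasso.

### 1.1. Literature Review

The closest work concerns individual penalties. Städler et al. [3] penalized the $\ell_1$ norm in the parameterization $(\beta/\sigma,1/\sigma)$, and Sun and Zhang [4] showed that the resulting noise estimate can be biased upward. Yu and Bien [2] introduced (1) and proved upper bounds for the penalties in Example 1. The scaled lasso [5] attains the rate $s(\log p)/n$ under a compatibility condition, but its loss is not the Gaussian likelihood. Our lower bounds therefore describe a limitation of (1). They differ from information-theoretic bounds such as those of [6].

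Lower bounds over classes of penalties are known for the regression coefficients. They cover separable penalties on a specially constructed design [7], seminorm penalties [8], and convex penalties in proportional asymptotics [9,10]. These results do not bound the error of $\hat\phi$. Indeed, our construction deliberately distorts the fitted mean in order to correct $\hat\phi$. We know of no earlier matching bounds for variance estimation over all convex penalties.

We borrow three ideas. The use of localized Gaussian suprema for convex least squares follows Chatterjee [11] and is related to the noise barrier of [8]. The principle that a restricted class of estimators sees only a hull of the parameter set appears, for linear estimators, in [12]. Building a convex function from prescribed tangent planes is the standard device of convex interpolation; see [13].

### 1.2. Notation and Outline

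Let $\langle u,v\rangle=u^Tv/n$, and measure distances in $\mathbb R^n$ by $\|\cdot\|_n$. The $j$-th column of $X$ is $X_j$, and $\lambda=\sqrt{(\log p)/n}$. Positive constants $c$ and $C$ may change from line to line. They are absolute in Theorems 1 and 2 and Lemmas 1 and 2. Elsewhere they depend only on the constants $\alpha$ and $C_1$ in the regularity conditions.

Section 2 defines the estimators and their risk. Section 3 states the risk bounds, and Section 4 constructs the new penalty. Section 5 concludes. The regularity conditions and proofs are in Section 6.

## 2. Natural Convex Estimators

A *convex penalty* is a fixed, proper, jointly convex function $\Omega:\mathbb R^p\times(0,\infty)\to(-\infty,\infty]$. After the infimum over $\theta$ is taken, the objective in (1) is strictly convex in $\phi$ where it is finite. It therefore has at most one minimizer $\hat\phi$ with a finite value. The *loss* is

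$$\min\big\{1,\ |\hat\sigma^2/\sigma^2_{\rm oracle}-1|\big\},$$

and is set to one if there is no such minimizer.

For $\mathcal B\subset\mathbb R^p$ and $2\le K\le\infty$, let $\mathcal R(\Omega;\mathcal B,K)$ be the supremum of the expected loss over $\beta^*\in\mathcal B$ and $1\le\sigma\le K$. The lower endpoint $1$ only fixes the units, and $K=\infty$ means that no upper bound is known. Our lower bounds use the set

$$\mathcal B^+=\{0\}\cup\{a\beta:\ \beta\in\mathcal B,\ 1/2\le a\le1\},$$

which preserves a minimum-signal condition up to a factor of two.

**Remark 1.** *The loss is at most $2|\hat\sigma^2/\sigma^2-1|+2|\|\xi\|_n^2-1|$. Hence the worst-case root mean squared error of $\hat\sigma^2/\sigma^2$ is at least $\mathcal R/2-\sqrt{2/n}$. Our lower bounds thus also limit mean squared error bounds of the type studied in [1,2].*

## 3. Risk Bounds

### 3.1. General Designs

For a closed convex set $L=-L$ in the column space of $X$, put

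$$Q_L(u)=\sup_{\nu\in L}\{2\langle u,\nu\rangle-\|\nu\|_n^2\}=\|u\|_n^2-{\rm dist}^2(u,L).$$

With the infimum taken over all such nonempty sets, define

$$\Gamma(\mathcal B)=\inf_L\Big\{\sup_{\beta\in\mathcal B}{\rm dist}^2(X\beta,L)+E\,Q_L(\xi)\Big\}.\tag{2}$$

Taking $L$ to be the column space gives $\Gamma\le1$. Since the distance to $L$ is a convex function, $\Gamma(\mathcal B)=\Gamma({\rm conv}\,\mathcal B)$.

**Theorem 1.** *Let $X$ be arbitrary, let $\mathcal B=-\mathcal B$ be nonempty, and let $2\le K\le\infty$.*

*(i) Some homogeneous convex penalty satisfies $\mathcal R(\Omega;{\rm conv}\,\mathcal B,\infty)\le C\{\Gamma(\mathcal B)+1/n\}$.*

*(ii) For every convex penalty, $\delta=\mathcal R(\Omega;\mathcal B^+,K)+1/n$ satisfies*

$$\Gamma(\mathcal B)\le C\Big(\delta+\frac{\sqrt\delta}{K}+\frac1{K^3}\Big).\tag{3}$$

*(iii) If the penalty is homogeneous, then $\Gamma(\mathcal B)\le C\delta$.*

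If $\mathcal B$ is also star-shaped about the origin, then $\mathcal B^+=\mathcal B$, and hence

$$\inf_\Omega\mathcal R(\Omega;\mathcal B,\infty)+1/n\ \asymp\ \Gamma(\mathcal B)+1/n .$$

For the optimal-value estimators of Example 2, the same formula holds for every $K\ge2$.

Inequality (3) is uninformative for small $K$. The next result covers that case for large parameter sets.

**Theorem 2.** *Let $\mathcal B=-\mathcal B$, and suppose that the closed convex hull of $X\mathcal B$ contains $\{u:\|u\|_n\le10^4\}$. Then every convex penalty satisfies $\mathcal R(\Omega;\mathcal B^+,2)+1/n\ge c$. With $K=4$ in place of $K=2$, the same holds in the parameterization of [3], where the objective is $\|\phi y-X\theta\|_n^2-2\log\phi+2\Omega(\theta,\phi)$ and $\hat\sigma=1/\hat\phi$.*

### 3.2. Sparse Models

For $s\ge1$, let $\mathcal B(s,R)=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_1\le R\}$ and $\gamma=\lambda R$. For a set $S$ of $s$ indices, let $\mathcal B_S$ consist of the vectors with entries $\pm R/s$ on $S$ and zero elsewhere.

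**Theorem 3.** *Suppose that Conditions 1–3 hold, $s\lambda^2\le c$, $R\ge s\lambda$ and $2\le K\le\infty$. Let $\mathcal R^*$ be the infimum of $\mathcal R(\Omega;\mathcal B(s,R),K)$ over all convex penalties, and let $\psi=\min\{1,\gamma,K^2\gamma^2\}$.*

*(i) If $K^3\gamma\le c$, then $\mathcal R^*\le Cs\lambda^2$.*

*(ii) If $K^3\gamma\ge C$, then*

$$c\,\psi-1/n\ \le\ \mathcal R^*\ \le\ C(\psi+s\lambda^2).$$

*The lower bound already holds over $\bigcup_S\mathcal B_S^+$, where every nonzero coefficient has magnitude at least $R/(2s)$.*

For illustration, take $p=n^2$, a fixed finite $K$, and $R=s\asymp n^a$. For $a<1/2$, a fixed convex penalty has risk $o(n^{-1/2})$, so its estimator is asymptotically equivalent to the oracle. For $1/2\le a<1$, no fixed convex penalty is uniformly consistent, although $s\lambda^2\to0$.

The next result shows that the lower bound of order $\min\{1,\gamma\}$ is not caused by a few exceptional supports.

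**Corollary 1.** *Under the assumptions of Theorem 3, let $\Omega$ be a convex penalty, and suppose that $K=\infty$ or that $\Omega$ is homogeneous. Then the proportion of $s$-element sets $S$ with $\mathcal R(\Omega;\mathcal B_S^+,K)\le c\min\{1,\gamma\}$ is less than $p^{-\alpha s/4}$.*

In these cases, even a rule that is told the true support needs more than $p^{\alpha s/4}$ different penalties to reach this risk on all supports.

## 4. Construction of the Penalty

Let $K<\infty$, $\tau\in\{0,1\}$ and $A=48C_1\gamma$. For $\rho\in[1/4,2K]$ and $b\in[0,1]$, set

$$q=21-b-b^2,\qquad m=A(400\rho^2-q)>0 .$$

For $t\in[0,m]$, set $z=\rho-\tau m-t$ and define the affine function

$$F_{\rho,b,t}(g,a,\phi)=2zg+2A(1+2b)(\rho+t)(a-b\phi)+(\tau m^2-2Aqt)\phi-800A(\rho-t)-\frac{2Aq}{\rho}.\tag{4}$$

Let $\omega=\sup_{\rho,b,t}F_{\rho,b,t}$, and define

$$2\Omega_\tau(\theta,\phi)=\inf_{\vartheta,g,a}\big\{\omega(g,a,\phi):\ \|X(\theta-\vartheta)\|_n\le g,\ \ \|\vartheta\|_1\le3Ra\big\}.\tag{5}$$

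This penalty uses $R$ and $K$ but not $s$.

**Theorem 4.** *Suppose that Conditions 1–3 hold, $s\lambda^2\le c$, $2\le K<\infty$ and $K^{1+2\tau}\gamma\le c$. Then $\Omega_\tau$ is a finite convex penalty, and*

$$\mathcal R(\Omega_\tau;\mathcal B(s,R),K)\le C\{s\lambda^2+(1-\tau)K^2\gamma^2\}.$$

No minimum-signal condition is required. With high probability, the fitted mean is a lasso fit plus a vector of length $m$ in the direction of the lasso residual. This extra fit offsets the upward bias caused by the $\ell_1$ term. For $\tau=1$ the cancellation is exact: $\hat\sigma^2$ is the mean squared residual of a lasso whose tuning parameter adjusts itself to the order $\sigma\lambda$.

## 5. Conclusions and Discussion

Under the conditions of Theorem 3, the initial estimator of the NALE can be replaced by a fixed convex penalty when $K^3\gamma$ is small. When $K^3\gamma$ is large, such a replacement costs $\min\{1,\gamma,K^2\gamma^2\}$, up to terms of order $s\lambda^2$. For arbitrary designs and no upper bound on the noise level, the attainable risk is governed by the convex hull of the parameter set.

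The results have several limits. They do not apply to penalties computed from $y$. The threshold is located only up to constants, and we do not claim that the term $s\lambda^2$ is optimal. The penalty (5) has large constants and is meant to establish attainability. Its estimate $\hat\theta$ need not be sparse, so it does not reproduce the variable selection of the NALE.

## 6. Regularity Conditions and Proofs

Theorems 1 and 2 need no conditions on the design. The other results use the following, with constants $\alpha\in(0,1)$ and $C_1\ge1$.

**Condition 1.** *$p\ge3$ and $\log p\le n\le p^{1-\alpha}$.*

**Condition 2.** *For all $\beta\in\mathbb R^p$,*
$$C_1^{-1}\|\beta\|_2-C_1\lambda\|\beta\|_1\le\|X\beta\|_n\le C_1(\|\beta\|_2+\lambda\|\beta\|_1).$$

**Condition 3.** *For every $u\in\mathbb R^n$, at least $n$ columns satisfy $|\langle X_j,u\rangle|\ge\lambda\|u\|_n/C_1$.*

Condition 3 is a version of the $\ell_1$ quotient property [14], and it implies that $X$ has rank $n$. Under Condition 1, requiring $s\lambda^2\le c$ for a small $c$ forces $n$ and $p$ to be large.

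Under Condition 1, a matrix with independent $N(0,1)$ entries satisfies Conditions 2 and 3, with $C_1=\max\{9,2/\sqrt\alpha\}$ and probability tending to one. The verification is as follows.

- By Theorem 1 of [15], with probability tending to one, $\|X\beta\|_n\ge\|\beta\|_2/4-9\lambda\|\beta\|_1$ for all $\beta$.
- There are at most $e^{2n}$ submatrices with $\lceil\lambda^{-2}\rceil$ columns. Each has operator norm above $5\sqrt n$ with probability at most $e^{-9n/2}$. Splitting $\beta$ into blocks of this size, in decreasing order of magnitude, gives the upper bound in Condition 2.
- Fix $u$ with $\|u\|_2=1$. For large $p$, each column satisfies $|X_j^Tu|\ge\sqrt{(\alpha/2)\log p}$ with probability at least $p^{-\alpha/2}$. By Chernoff's bound, fewer than $n$ columns do so with probability at most $\exp(-p^{1-\alpha/2}/8)$. A union bound over an $n^{-1/2}$-net of size at most $(3\sqrt n)^n$, together with $\|X_j\|_2\le5\sqrt n$, gives Condition 3.

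We now prepare the lower bounds. Let $\kappa=1$ for (1), and $\kappa=2$ for the second objective in Theorem 2. Define

$$W(u,\phi)=\inf_\theta\{\phi^{\kappa-2}\|u-X\theta\|_n^2+2\Omega(\theta,\phi)\},\qquad V_\phi(y)=W(\phi y,\phi),$$

$$\Delta_\phi(\mu,u)=\tfrac12\{V_\phi(\mu+u)+V_\phi(\mu-u)\}-V_\phi(\mu).$$

Then $\hat\phi$ minimizes $V_\phi(y)-\kappa\log\phi$. The function $W$ is jointly convex, being a partial infimum of a convex function. Hence $V_\phi(y)$ is convex in each of $y$ and $\phi$.

We may assume that $\hat\phi$ exists for some $y$, since otherwise the risk is one. Then $W$ is finite on $\mathbb R^n\times D$ for an interval $D$, and is $+\infty$ elsewhere. The function $\phi^\kappa\|y\|_n^2-V_\phi(y)$ is a supremum of affine functions of $y$, so it is convex. Therefore

$$0\le\Delta_\phi(\mu,u)\le\phi^\kappa\|u\|_n^2.\tag{6}$$

We replace $W$ on $\mathbb R^n\times D$ by its lower semicontinuous hull. This can only change $V_\phi(y)$ at an endpoint of $D$, where it becomes the one-sided limit in $\phi$ ([16], Theorem 7.5). The properties above persist, minimizers remain minimizers, and $V_\phi(y)$ is now continuous in $\phi\in D$. Let $I=[0.3,0.9]$.

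**Lemma 1.** *Let $\kappa=1$, $\mu\in\mathbb R^n$ and $1/n\le\delta\le\delta_0$, where $\delta_0$ is a small absolute constant. Suppose that the expected loss at $y=\mu+\sigma\xi$ is at most $\delta$ whenever $1\le\sigma\le K$. Put $\eta=\delta+\sqrt\delta/K+K^{-3}$, or $\eta=\delta$ if $\Omega$ is homogeneous. Then $I\subset D$, the oscillation of $\phi\mapsto V_\phi(\mu)$ on $I$ is at most $C\eta$, and*

$$P\{0.6\|\xi\|_n^2-\Delta_{0.6}(\mu,\xi)\le C\eta\}\ge1/2 .$$

**Proof of Lemma 1.** *Step 1: choice of the noise vector.* Let $J=\lfloor\log_2\min\{K,1/\delta\}\rfloor\ge1$ and $M=2^J$. For $0\le k\le J$, let $d_k$ be the larger of the two losses at $y=\mu\pm2^k\xi$. Put $\bar d=d_J+\sum_k2^{-k}d_k$. Then $Ed_k\le2\delta$ and $E\bar d\le6\delta$. By the inequalities of Chebyshev and Markov, the event

$$|\|\xi\|_n^2-1|\le1/20,\qquad\max_kd_k\le1/20,\qquad\bar d\le24\delta$$

fails with probability at most $800\delta+40(J+1)\delta+1/4\le1/2$. Fix $\xi$ in this event.

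Let $\zeta=\xi/\|\xi\|_n$ and $\sigma_k=2^k\|\xi\|_n$, and define

$$G(t,\phi)=\tfrac12\{W(\phi\mu+t\zeta,\phi)+W(\phi\mu-t\zeta,\phi)\},\qquad H(\sigma,\phi)=\phi\sigma^2-G(\phi\sigma,\phi).$$

The function $G$ is jointly convex. The function $H$ is concave in $\phi$, and even and convex in $\sigma\in\mathbb R$. It is differentiable in $\sigma$, because $H-\phi\sigma^2$ is concave in $\sigma$. Also $H(\sigma,\phi)\ge H(0,\phi)=-V_\phi(\mu)$.

The function $G(\phi\sigma_k,\phi)-\log\phi$ is the average of the two profiled objectives at $\mu\pm2^k\xi$. Its minimizer $\phi_k$ therefore lies between their minimizers. Writing $e_k=\sigma_k^2-1/\phi_k$, we obtain

$$|e_k|\le d_k\sigma_k^2,\qquad0.9\le4^k\phi_k\le1.2 .$$

In particular, $I\subset[\phi_1,\phi_0]\subset D$. Put $h_k=H(\sigma_k,\phi_k)$ and $g_k=\partial_\sigma H(\sigma_k,\phi_k)\ge0$.

*Step 2: a supporting plane.* The line $t=\sigma_k\phi$ meets the interior of the domain of $G$. By the optimality of $\phi_k$ and the subdifferential chain rule ([16], Theorem 23.9), $G$ has a subgradient $(G_t,G_\phi)$ at $(\phi_k\sigma_k,\phi_k)$ with $\sigma_kG_t+G_\phi=1/\phi_k$. Necessarily $G_t=2\sigma_k-g_k/\phi_k$. The subgradient inequality at $(\phi\sigma,\phi)$ rearranges to

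$$H(\sigma,\phi)\le h_k+e_k(\phi-\phi_k)+\phi(\sigma-\sigma_k)^2+\phi(\sigma-\sigma_k)\frac{g_k}{\phi_k}.\tag{7}$$

*Step 3: neighboring noise levels.* For $|j-k|=1$, convexity in $\sigma$ and (7) with index $j$ give

$$h_k+g_k(\sigma_j-\sigma_k)\le H(\sigma_j,\phi_k)\le h_j+Cd_j.\tag{8}$$

Adding the two versions of (8) for the pair $\{k,k+1\}$ gives $g_k-g_{k+1}\le C2^{-k}(d_k+d_{k+1})$. Thus

$$g_k\le g_J+C\sum_{j=k}^J2^{-j}d_j.\tag{9}$$

Inequality (8) also gives $h_{k+1}-h_k\le\sigma_kg_{k+1}+Cd_k$, and convexity gives $h_0-H(0,\phi_0)\le\sigma_0g_0$. Summing these bounds and using (9),

$$h_J-H(0,\phi_0)\le C\Big(Mg_J+\sum_kd_k\Big)\le CM(g_J+\bar d).\tag{10}$$

*Step 4: the extreme noise levels.* Apply (7) with $k=J$, $\phi=\phi_0$ and $\sigma=\sigma_J-g_J/(2\phi_J)$. This gives

$$H(0,\phi_0)\le H(\sigma,\phi_0)\le h_J+CM^2d_J-\frac{\phi_0g_J^2}{4\phi_J^2}.$$

By (10), $M^4g_J^2\le C(Mg_J+M^2\delta)$, so $g_J\le C(M^{-3}+\sqrt\delta/M)$. Since $1/M\le2(1/K+\delta)$, inequality (9) yields

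$$g_0+g_1\le C(\delta+\sqrt\delta/K+K^{-3}).$$

*Step 5: conclusion.* Consider first a general penalty. For $\phi\in I$, inequality (7) gives $H(\sigma_0,\phi)\le h_0+C\delta$. By (8), $h_1\ge h_0-C\delta$. Hence $H(0,\phi_k)\ge h_k-g_k\sigma_k\ge h_0-C\eta$ for $k=0,1$. Concavity in $\phi$ now gives

$$h_0-C\eta\le H(0,\phi)\le H(\sigma_0,\phi)\le h_0+C\eta,\qquad\phi\in I.$$

Both claims follow, because $H(\sigma_0,\phi)-H(0,\phi)=\phi\|\xi\|_n^2-\Delta_\phi(\mu,\xi)$.

If $\Omega$ is homogeneous, then $H(\sigma,\phi)=\phi H(\sigma,1)$ and $e_k=H(\sigma_k,1)$. Evenness and convexity give $2e_0-e_1\le H(0,1)\le e_0$. So $|H(0,\phi)|$ and $|H(\sigma_0,\phi)|$ are at most $C\delta$ on $I$, and both claims hold with $\eta=\delta$. □

The next lemma shows that if $V$ is nearly constant in $\phi$, it cannot increase much with the signal.

**Lemma 2.** *Let $\kappa\in\{1,2\}$ and $I\subset D$. Suppose that, for each $a\in[1/2,1]$, the oscillation of $\phi\mapsto V_\phi(a\mu)$ on $I$ is at most $\eta$. Then $V_{0.6}(\mu/2)\le V_{0.6}(0)+12\eta$.*

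**Proof of Lemma 2.** The function $f(a)=V_{0.6}(a\mu)$ is finite and convex on $\mathbb R$. For $a,a'\in[1/2,1]$, apply the convexity of $W$ at the midpoint of $(0.3a\mu,0.3)$ and $(0.9a'\mu,0.9)$. This gives

$$2f\Big(\frac{a+3a'}4\Big)\le f(a)+f(a')+2\eta.\tag{11}$$

Let $a_i=1-\frac12(2/3)^i$ and $u_i=f(a_{i+1})-f(a_i)$ for $i\ge0$. In (11), take $a=a_i$ and $a'=(a_{i+1}+a_{i+2})/2$, so that $(a+3a')/4=a_{i+1}$. Then $f(a')-f(a_{i+1})\ge u_i-2\eta$. By convexity, $u_{i+1}\ge2\{f(a')-f(a_{i+1})\}$, and hence

$$u_{i+1}-4\eta\ge2(u_i-4\eta).$$

Continuity at $1$ gives $u_i\to0$, which forces $u_0\le4\eta$. Finally, convexity gives $f(1/2)-f(0)\le3\{f(2/3)-f(1/2)\}=3u_0$. □

**Proof of Theorem 1.** (i) Fix a set $L$ as in (2). Let $\Omega=0$ if $X\theta/\phi\in L$, and $\Omega=\infty$ otherwise. This penalty is convex and homogeneous, and its loss is that of $\hat\sigma^2={\rm dist}^2(y,L)$.

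Write $X\beta^*=\nu_0+e$, where $\nu_0$ is the projection onto $L$. Comparing with $\nu_0$ gives

$$\hat\sigma^2-\|\varepsilon\|_n^2\le\|e\|_n^2+2\langle\varepsilon,e\rangle.$$

Every $\nu\in L$ has the form $\nu_0+2w$ with $w\in L$, and $\|e-2w\|_n^2\ge2\|w\|_n^2-\|e\|_n^2$. Therefore

$$\hat\sigma^2-\|\varepsilon\|_n^2\ge-\|e\|_n^2+2\langle\varepsilon,e\rangle-2Q_L(\varepsilon).$$

For $\sigma\ge1$, we have $Q_L(\sigma\xi)\le\sigma^2Q_L(\xi)$. Moreover, $2E|\langle\xi,e\rangle|\le\|e\|_n^2+1/n$ and $P(\|\xi\|_n^2<1/2)\le8/n$. The expected loss is thus at most $4\|e\|_n^2+4EQ_L(\xi)+10/n$. Choose $L$ within $1/n$ of the infimum in (2).

(ii) and (iii). Since $\Gamma\le1$, we may assume $\delta\le\delta_0$. Take $\eta$ as in Lemma 1 and put $U(y)=\Delta_{0.6}(0,y)/0.6$. Both $U$ and $\|\cdot\|_n^2-U$ are even, convex and nonnegative. Apply Lemma 1 at every point of $X\mathcal B^+$, and then Lemma 2 at $\pm\mu$. For an absolute constant $C'$,

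$$U(\mu/2)\le C'\eta\quad(\mu\in X\mathcal B),\qquad P\{\|\xi\|_n^2-U(\xi)\le C'\eta\}\ge1/2.\tag{12}$$

Define $\pi(\nu)=\sup_u\{U(\nu+u)-\|u\|_n^2\}$. This function is closed, convex, even and nonnegative, and $\pi(0)=0$. For $u$ orthogonal to the column space, $U(\nu+u)-\|u\|_n^2=U(\nu)+2\langle\nu,u\rangle$. Hence $\pi=\infty$ outside the column space. We also have Moreau's representation

$$U(y)=\min_\nu\{\|y-\nu\|_n^2+\pi(\nu)\}.\tag{13}$$

Indeed, the inequality "$\le$" follows from the definition of $\pi$. If $2\nu$ is a subgradient of $\|\cdot\|_n^2-U$ at $y$ with respect to $\langle\cdot,\cdot\rangle$, then $U(y')-\|y'-\nu\|_n^2$ is maximized at $y'=y$, which gives equality.

Let $L_0=\{\pi\le C'\eta\}$ and $L=2L_0$. By (12) and (13), ${\rm dist}^2(\mu,L)\le4C'\eta$ for all $\mu\in X\mathcal B$. By (13) again,

$$Q_L(\xi)\le2Q_{L_0}(\xi)\le2\{\|\xi\|_n^2-U(\xi)+C'\eta\}.$$

Thus $Q_L(\xi)\le4C'\eta$ with probability at least $1/2$.

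If $\nu$ is the projection of $u$ onto $L$, then $Q_L$ has gradient $2\nu$ at $u$, and $Q_L(u)\ge\|\nu\|_n^2$. So $\sqrt{Q_L}$ is 1-Lipschitz for $\|\cdot\|_n$. By the Gaussian Poincaré inequality [17], $\sqrt{Q_L(\xi)}$ has variance at most $1/n$. Chebyshev's inequality then gives $EQ_L(\xi)\le C(\eta+1/n)\le C\eta$. Hence $\Gamma(\mathcal B)\le C\eta$. □

**Proof of Theorem 2.** Suppose that $\mathcal R+1/n$ is smaller than a small absolute constant. As in Step 1 of Lemma 1, for each $\mu\in X\mathcal B^+$ there is a $\xi$ with $|\|\xi\|_n^2-1|\le1/20$ such that the four losses at $\mu\pm\xi$ and $\mu\pm2^\kappa\xi$ are at most $1/20$. Then $\hat\phi(\mu\pm\xi)\ge0.9$ and $\hat\phi(\mu\pm2^\kappa\xi)\le0.3$.

Put $f_\mu(\phi)=V_\phi(\mu)-\kappa\log\phi$. By convexity, on the interval $I$,

$$f_\mu(\phi)+\Delta_\phi(\mu,\xi)\ \text{ is nonincreasing},\qquad f_\mu(\phi)+\Delta_\phi(\mu,2^\kappa\xi)\ \text{ is nondecreasing}.\tag{14}$$

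By (6), the oscillation of $V_\phi(\mu)$ on $I$ is at most $17+2\log3\le20$. Lemma 2 gives $\Delta_{0.6}(0,\mu/2)\le240$ for $\mu\in X\mathcal B$, and hence for $\mu$ in its closed convex hull. By convexity, $\Delta_{0.6}(0,u)\le0.048\|u\|_n$ whenever $\|u\|_n\le5000$.

Now use the convexity of $\phi\mapsto V_\phi(0)$, followed by (14) at $\mu=0$:

$$\log\tfrac43\le f_0(0.3)+f_0(0.9)-2f_0(0.6)\le\Delta_{0.6}(0,2^\kappa\xi)+\Delta_{0.6}(0,\xi)\le0.25 .$$

This is a contradiction, since $\log(4/3)>0.28$. □

We prove Theorem 4 before Theorem 3, which relies on it.

**Proof of Theorem 4.** For small $c$, we have $m\le\rho/4$ at every index in (4). The coefficients of $g$ and $a$ in (4) are then positive, and the index set is compact. Thus $\Omega_\tau$ is finite. It is convex because it is a partial infimum of a convex function over a convex set.

*Step 1: each plane touches $\omega$.* We claim that

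$$\omega(x)=F_{\rho,b,t}(x)\quad\text{at}\quad x=(m,b,1)/\rho^2.\tag{15}$$

Take two indices, marked by subscripts 1 and 2, and put $v=\rho_1/\rho_2$ and $d=b_2-b_1$. Use $m_2=A(400\rho_2^2-q_2)$ and $(1+2b_1)d=q_1-q_2-d^2$ in (4) to obtain

$$F_1(x_2)=-\frac{2A}{\rho_1}\{q_1+v^2(2q_2-q_1+d^2)\}-\frac{2At_1d^2}{\rho_2^2}+\tau\,\frac{m_1^2-2m_1m_2}{\rho_2^2}.$$

In particular, $F_2(x_2)=-4Aq_2/\rho_2-\tau m_2^2/\rho_2^2$. Subtracting,

$$F_2(x_2)-F_1(x_2)=\frac{2A}{\rho_1}\big\{q_1(v-1)^2+2(q_2-q_1)v(v-1)+v^2d^2\big\}+\frac{2At_1d^2}{\rho_2^2}-\tau\frac{(m_1-m_2)^2}{\rho_2^2}.$$

Since $q_1\ge19$ and $|q_2-q_1|\le3|d|$, the expression in braces is at least $(v-1)^2+v^2d^2/2$. The first term is therefore at least

$$\frac{A(v-1)^2}{K}+\frac{Ad^2}{4\rho_2^2}.$$

This proves (15) for $\tau=0$. For $\tau=1$, note that

$$\frac{(m_1-m_2)^2}{\rho_2^2}\le2A^2\Big\{(1600K)^2(v-1)^2+\frac{9d^2}{\rho_2^2}\Big\}.$$

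This is at most the preceding lower bound when $AK^3$ is small, which proves (15) in that case too.

*Step 2: the lasso path.* Let $\lambda_0=4C_1\lambda$, so that $A=12\lambda_0R$. Condition 2 gives $\|X_j\|_n\le2C_1$. With probability at least $1-10/n$,

$$\max_j|\langle X_j,\xi\rangle|\le\lambda_0\qquad\text{and}\qquad1/2\le\|\xi\|_n^2\le2.$$

Work on this event. For $\ell\in[2\sigma\lambda_0,40\sigma\lambda_0]$, let $\tilde\beta$ minimize $\|y-X\beta\|_n^2+2\ell\|\beta\|_1$. Put

$$r=\|y-X\tilde\beta\|_n,\qquad b=\|\tilde\beta\|_1/(3R),\qquad w=\tilde\beta-\beta^*.$$

We use the standard lasso argument [18]. Comparing the objective at $\tilde\beta$ and $\beta^*$ gives

$$\|Xw\|_n^2\le\ell\|w\|_1+2\ell(\|\beta^*\|_1-\|\tilde\beta\|_1).$$

This implies $b\le1$, $\|w\|_1\le4\sqrt s\|w\|_2$ and $\|Xw\|_n^2\le3\ell\|w\|_1$. Since $s\lambda^2$ is small, Condition 2 gives $\|w\|_2\le2C_1\|Xw\|_n$, so that $\|w\|_1\le Cs\ell$. Consequently,

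$$\big|r^2-\|\varepsilon\|_n^2\big|\le4\ell\|w\|_1\le\min\{16\ell R,\ Cs\ell^2\}.\tag{16}$$

As $\gamma$ is small and $\sigma\ge1$, it follows that $\sigma/2\le r\le2\sigma$.

The lasso residual is the projection of $y$ onto $\{u:\max_j|\langle X_j,u\rangle|\le\ell\}$, and $\ell\|\tilde\beta\|_1=\langle y-X\tilde\beta,X\tilde\beta\rangle$. Hence $r$ and $b$ are continuous functions of $\ell$.

*Step 3: choice of the plane.* Given $(r,b)$, we choose $\rho$ and $t$ so that

$$r=z+m,\qquad r^2=\rho^2+(1-\tau)m^2+2Aqt.\tag{17}$$

For $\tau=1$, take $\rho=r$ and $t=0$.

For $\tau=0$, let $f(x)=x^2+2Aqx$, which is increasing and superadditive on $[0,\infty)$. The sum $f(\rho)+f(m)$ is continuous and strictly increasing in $\rho$. It is at most $f(r)$ at $\rho=r/2$, and at least $f(r)$ at $\rho=r$. Choose the unique $\rho$ at which it equals $f(r)$. Then $\rho\le r\le\rho+m$, so $t=\rho+m-r$ lies in $[0,m]$, and (17) holds.

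In both cases the choice is continuous in $(r,b)$, and $1\le(\rho+t)/z\le5/3$. Therefore the continuous map

$$\ell\longmapsto4\lambda_0(1+2b)(\rho+t)\,r/z$$

sends $[2\sigma\lambda_0,40\sigma\lambda_0]$ into itself. Take $\ell$ to be a fixed point, so that

$$6Rz\ell/r=2A(1+2b)(\rho+t).\tag{18}$$

*Step 4: global optimality.* Put $u=(y-X\tilde\beta)/r$. The lasso optimality conditions give $\langle u,y\rangle=r+3Rb\ell/r$. They also give $\langle u,X\theta\rangle\le g+3Ra\ell/r$ for every $(\theta,\vartheta,g,a)$ that is feasible in (5). Since $\|u\|_n=1$ and $z>0$,

$$\phi^{-1}\|\phi y-X\theta\|_n^2\ge2z\langle u,\phi y-X\theta\rangle-z^2\phi\ge(2zr-z^2)\phi-2zg-\frac{6Rz\ell}{r}(a-b\phi).$$

Add $\omega\ge F_{\rho,b,t}$ and $-\log\phi$, and use (17) and (18). The terms in $g$ and $a-b\phi$ cancel. Thus the objective in (1) is at least

$$\rho^2\phi-\log\phi-800A(\rho-t)-2Aq/\rho .$$

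This lower bound is uniquely minimized at $\phi=\rho^{-2}$. It is attained there by taking $\vartheta=\phi\tilde\beta$, $a=b\phi$, $g=m\phi$ and $X\theta=X\vartheta+gu$. Such a $\theta$ exists because $X$ has rank $n$. Equality holds by (15) and because $\phi y-X\theta=\phi zu$. Hence $\hat\sigma^2=\rho^2$.

By (17), $0\le r^2-\rho^2\le C(1-\tau)A^2\sigma^4$. Together with (16), this bounds the loss by $C\{s\lambda^2+(1-\tau)K^2\gamma^2\}$. The exceptional event contributes at most $10/n\le10s\lambda^2$. □

**Lemma 3.** *Suppose that Conditions 1 and 2 hold, $s\lambda^2\le c$ and $R\ge s\lambda$. Let $\mathcal S$ contain at least a proportion $p^{-\alpha s/4}$ of all $s$-element index sets. Then $\Gamma(\bigcup_{S\in\mathcal S}\mathcal B_S)\ge c_2\min\{1,\gamma\}$, where $c_2>0$ depends only on $\alpha$ and $C_1$.*

**Proof of Lemma 3.** Let $k$ be the largest multiple of $s$ not exceeding $\min\{R/\lambda,\ 1/(8C_1^4\lambda^2)\}$. Then $s\le k\le n$, and $r^2:=k\lambda^2\ge c\min\{1,\gamma\}$.

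Let $T$ be a union of $k/s$ members of $\mathcal S$. The convex hull of $\bigcup_{S\in\mathcal S}\mathcal B_S$ contains the average of the corresponding vectors $(R/s)\mathbf 1_S$. This average dominates $\lambda\mathbf 1_T$ coordinatewise. The hull is convex and invariant under sign changes, so it contains $\lambda\mathbf 1_T$.

Fix such a $T$, and let $T'$ be the union of $k/s$ independent uniform $s$-element sets. Reveal their elements one at a time. Each falls in $T$ or repeats an earlier element with conditional probability at most $2k/p$. Thus

$$P\{\#(T'\setminus T)<k/2\}\le2^k(2k/p)^{k/2}\le(8p^{-\alpha})^{k/2}.$$

Drawing the sets uniformly from $\mathcal S$ multiplies this bound by at most $p^{\alpha k/4}$. For large $p$, the result is at most $p^{-\alpha k/8}$. Greedy selection therefore produces $N\ge p^{\alpha k/8}$ unions $T_i$ whose pairwise symmetric differences have at least $k/2$ elements. By Condition 2, the points $\mu_i=\lambda X\mathbf 1_{T_i}$ have norms at most $2C_1r$ and mutual distances at least $r/(3C_1)$.

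Take any $L$ in (2). If ${\rm dist}(\mu_i,L)>r/(12C_1)$ for some $i$, the first term in (2) is at least $cr^2$. Otherwise, $L$ contains $N$ points $\nu_i$ with norms at most $3C_1r$ and mutual distances at least $r/(6C_1)$. Sudakov's inequality [17] then gives

$$E\max_i\langle\xi,\nu_i\rangle\ge cr\sqrt{(\log N)/n}\ge c'r^2.$$

For $t\in(0,1]$ the points $t\nu_i$ lie in $L$, so $EQ_L(\xi)\ge(2c't-9C_1^2t^2)r^2$. A small constant $t$ completes the proof. □

**Proof of Theorem 3.** Part (i) is Theorem 4 with $\tau=1$.

For the upper bound in (ii), take $L=\{X\beta:\|\beta\|_1\le R\}$ in (2). This gives

$$\Gamma(\mathcal B(s,R))\le2R\,E\max_j|\langle X_j,\xi\rangle|\le C\gamma.$$

By Theorem 1(i), $\mathcal R^*\le C(\min\{1,\gamma\}+s\lambda^2)$. If $K\gamma$ is small, Theorem 4 with $\tau=0$ gives $\mathcal R^*\le C(K^2\gamma^2+s\lambda^2)$. Otherwise the same bound follows from $\mathcal R^*\le1$.

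For the lower bound, let $\mathcal B=\bigcup_S\mathcal B_S$ and $\delta=\mathcal R(\Omega;\mathcal B^+,K)+1/n$. Let $C_0$ be the constant in (3), and put $K_0^3=2C_0/c_2$.

If $K\ge K_0$ and $K^3\gamma\ge K_0^3$, Lemma 3 gives $\Gamma(\mathcal B)\ge2C_0K^{-3}$. Then (3) implies

$$\delta\ge c\min\{\Gamma(\mathcal B),\ K^2\Gamma(\mathcal B)^2\}\ge c\,\psi.$$

If $K<K_0$, a large enough constant in the assumption $K^3\gamma\ge C$ ensures $\gamma\ge10^4C_1$. By Condition 3 and $s\le n$,

$$\sup_{\beta\in\mathcal B}\langle X\beta,u\rangle\ge\gamma\|u\|_n/C_1\qquad\text{for all }u\in\mathbb R^n.$$

So the convex hull of $X\mathcal B$ contains the ball of radius $10^4$. Theorem 2 gives $\delta\ge c\ge c\,\psi$. □

**Proof of Corollary 1.** Let $\mathcal S$ be the family of sets in the statement. If its proportion were at least $p^{-\alpha s/4}$, then Lemma 3 and Theorem 1(ii) or (iii) would give

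$$c_2\min\{1,\gamma\}\le C\big(c\min\{1,\gamma\}+1/n\big).$$

However, $\min\{1,\gamma\}\ge(\log p)/n$, and $p$ is large when $c$ is small. The inequality therefore fails for small $c$. □
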